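\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\bz}{\beta^{(0)}}
\newcommand{\hbz}{\widehat\beta^{(0)}}
\newcommand{\ez}{\varepsilon^{(0)}}
\newcommand{\cl}{\underline{c}}
\newcommand{\cu}{\bar c}
\newcommand{\hO}{\widehat\Omega}
\newcommand{\hT}{\widehat T}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{\bf CoSET: Minimax within-cohort transfer learning with correlated metabolite errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Microbiome studies often measure many metabolites on few subjects, so it is natural to estimate the microbial effects on one metabolite with the help of the others. For a target within $\ell_1$-distance $h$ of a combination of $J$ auxiliary $s$-sparse vectors, the CoMMiT method of Li et al.\ (2025) has a squared error bound of order $Js\log p/n+h\sqrt{\log p/n}\wedge h^2$. This bound does not reflect the combination weights or the correlation between errors from the same subject. We introduce CoSET, Covariance-adaptive Screening and Estimation for Transfer, and use it to find minimax rates. For unit variances and weights in the unit ball, the factor $J$ falls to $\sqrt J$ under arbitrary correlation, at an additive cost of $J/n$. This is optimal for every $J$ and is also attained by a convex program. For $J=O(\log p)$, under explicit sparsity conditions, we go further and determine the rate at each weight vector and each error covariance, up to the same additive term. It is the largest target signal that every microbe can keep below a Mahalanobis detection threshold. Under weak correlation the factor $J$ then disappears, and for averaging weights it becomes $1/J$. CoSET is given neither the weights nor the covariance, and it needs a sparse Riesz condition but no incoherence. The covariance-specific formula can fail when $J/\log p\to\infty$.
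\end{abstract}

\section{Introduction}

A paired microbiome-metabolome study records microbial abundances and metabolite concentrations on the same subjects. Relating one metabolite to all the microbes is a high-dimensional regression, and comparable external cohorts are rarely available. The other metabolites in the study are then the main source of additional information.

\citet{commit} proposed CoMMiT for this setting. They assume that the target coefficient vector $\bz\in\mathbb R^p$ is within $\ell_1$-distance $h$ of $\sum_{j=1}^J\alpha_j\beta^{(j)}$, where the auxiliary vectors $\beta^{(j)}$ are $s$-sparse. With $n$ subjects, their Theorem 3.1 states that
\begin{equation}\label{old}
\|\hbz-\bz\|_2^2=O_p\Big(\frac{Js\log p}{n}+h\sqrt{\frac{\log p}{n}}\wedge h^2\Big).
\end{equation}
They also remark that the faster rates of between-cohort transfer are out of reach within one cohort.

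The first term of \eqref{old} is the ordinary Lasso rate for a $Js$-sparse vector. Hence \eqref{old} shows no gain from the auxiliary metabolites, even when $h=0$. It also makes no use of the feature that distinguishes one cohort from several, namely that the errors are correlated across metabolites. This paper determines how the attainable accuracy depends on that correlation and on the weights.

\subsection{Related Work}

Transfer learning for sparse regression was developed for independent source samples whose coefficients are close to the target \citep{bastani,lcl,tf}. The work closest to CoMMiT is the profiled transfer learning of \citet{ptl}, who use the same linear relation with independent cohorts of sizes $n_j$. They assume that $\|\alpha\|_2$ is bounded and that the auxiliary vectors have a well-conditioned Gram matrix. Their bound contains $\sum_j s\log p/n_j$, which is again $Js\log p/n$ when $n_j=n$. Recently, \citet{lim} studied transfer between multi-output regressions with independent errors. As in \citet{lounici}, their loss concerns the whole coefficient matrix, whereas ours concerns one column.

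The use of correlated errors across equations goes back to \citet{zellner}. \citet{yan} improve a primary least squares estimator by combining it linearly with auxiliary ones, and \citet{bms} use auxiliary statistics as information about sparsity. CoSET draws on both ideas. To our knowledge, no earlier result gives the minimax rate of the CoMMiT model as a function of the error covariance.

Several of our tools are standard. The correction matrices in the screening step extend the de-biasing directions of \citet{zz} and \citet{jm}. The auxiliary fits use the constraint of \citet{ct}, whose block decomposition we also use, and the last step is model selection in the sense of \citet{bm}. Our rate is a modulus of continuity in the spirit of \citet{dl}. The lower bounds hide signals below the detection threshold, as in \citet{djhs} and \citet{cct}.

\subsection{Contributions}

The main contribution is Theorem~\ref{upper}, which replaces \eqref{old} by a finite-sample bound that adapts to the weights and to the error covariance. Theorem~\ref{lower} and Corollary~\ref{cor} show when this bound is the minimax rate. No condition is placed on the eigenvalues of the error covariance beyond positivity, on the signal strength, or on the linear independence of the auxiliary vectors. The key step is a screening result (Lemma~\ref{screen}), which controls the strong microbes that are missed using only sparse eigenvalues of the design. We also show that one convex constraint added to CoMMiT gives the factor $\sqrt J$.

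\subsection{Notation}

For a vector or matrix $U$ and a set $T$, $U_T$ is $U$ with the rows outside $T$ set to zero. The sum and the maximum of the Euclidean row norms are $\|U\|_{2,1}$ and $\|U\|_{2,\infty}$. We use $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm, $\preceq$ for the positive semidefinite order, and $e_j$ for coordinate vectors. Coordinates of $\mathbb R^{J+1}$ are numbered $0,\dots,J$. We write $\lambda=\sqrt{\log p/n}$. Unless stated otherwise, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on the design constants $\cl$ and $\cu$ below.

\section{A Motivating Example}\label{example}

Take one auxiliary metabolite with $\bz=\alpha\beta^{(1)}$, and let the two errors have unit variances and correlation $\rho$. The contrast $y^{(0)}-\alpha y^{(1)}$ is pure noise. Subtracting its best multiple from $y^{(0)}$ keeps the signal and lowers the error variance to
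\[
\frac{\alpha^2(1-\rho^2)}{1-2\alpha\rho+\alpha^2},
\]
which can be arbitrarily small. Correlation can also be harmful. If several auxiliary errors share a common factor, an effect common to those metabolites is hard to detect, although it may add up to a large effect on the target. A sharp rate must account for both mechanisms. We obtain one for $J=O(\log p)$. For comparison, the bile acid analyses of \citet{commit} have $p=134$ and $J\in\{1,4\}$.

\section{Method}

\subsection{The model}

Let $X\in\mathbb R^{n\times p}$ be fixed, $B=(\beta^{(1)},\dots,\beta^{(J)})$ and $\Theta=(\bz,B)$. We observe
\[
Y=(y^{(0)},\dots,y^{(J)})=X\Theta+E.
\]
The rows of $E$ are independent copies of $\varepsilon=(\ez,\dots,\varepsilon^{(J)})^\top\sim N(0,\Omega)$, where $\Omega\succ0$ is unknown and $\Omega_{jj}=\sigma_j^2$. Fix integers $J,s\ge1$ and $s_w\ge0$, and $h\in[0,\infty]$. Writing $w=\bz-B\alpha$, define
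\[
\cP(\alpha)=\Big\{\Theta:\ \max_{j\ge1}\|\beta^{(j)}\|_0\le s,\ \|w\|_0\le s_w,\ \|w\|_1\le h\Big\}.
\]
Each such $\Theta$ has at most $k=Js+s_w$ nonzero rows.

Row $\theta_l\in\mathbb R^{J+1}$ of $\Theta$ holds the effects of microbe $l$. Its detectability is measured by $r(\theta_l)=(\theta_l^\top\Omega^{-1}\theta_l)^{1/2}$. The central quantity is the \emph{hidden signal}
\begin{equation}\label{omega}
\omega=\omega(\alpha,\Omega)=\max\Big\{\|\bz\|_2^2:\ \Theta\in\cP(\alpha),\ \max_l r(\theta_l)\le\lambda\Big\}.
\end{equation}
Its worst case over all correlations is described by
\begin{gather*}
J_\alpha=\sum_{j=1}^J\min\Big(1,\frac{|\alpha_j|\sigma_j}{\sigma_0}\Big),\qquad
\psi=\min(s_w\sigma_0^2\lambda^2,\ \sigma_0\lambda h,\ h^2),\\
\bar\omega=(J_\alpha\wedge J_\alpha^2)\,\sigma_0^2s\lambda^2+\psi .
\end{gather*}
Put $\xi_0=\ez-\sum_j\alpha_j\varepsilon^{(j)}$, $\xi_j=\varepsilon^{(j)}$ for $j\ge1$, and $v=\Var(\ez\mid\xi_0)$. Let $\varrho$ be the largest eigenvalue of the correlation matrix of the auxiliary errors.

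\begin{proposition}\label{eval}
Let $p\ge k$.
\begin{enumerate}
\item[(a)] We have $\omega\lesssim\bar\omega$. For any $\alpha$ and any variances, there is an $\Omega$ with $\omega\gtrsim\bar\omega$ under which $\ez$ is independent of the auxiliary errors.
\item[(b)] We have $\omega\le2\varrho s\lambda^2\sum_j\alpha_j^2\sigma_j^2+2\psi$. For unit variances and $\varrho_0\ge1$, the supremum of $\omega$ over $\|\alpha\|_2\le1$ and $\varrho\le\varrho_0$ is of order $(\varrho_0\wedge\sqrt J)s\lambda^2+\psi$.
\item[(c)] If $h=\infty$ or $s_w=0$, then
\[
\omega=\lambda^2\max\sum_{l=1}^p\Var(\ez\mid\xi_j,\ j\notin S_l).
\]
The maximum is over $S_1,\dots,S_p\subset\{0,\dots,J\}$ such that $0$ lies in at most $s_w$ sets and each $j\ge1$ lies in at most $s$ sets. For all $h$ and $s_w$ we have $\omega\ge vs\lambda^2$, and for $s_w=0$ we have $\omega\le Jvs\lambda^2$.
\end{enumerate}
\end{proposition}

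\subsection{The CoSET Estimation}

Divide the subjects into four groups of size $N=n/4$, assumed to be an integer. Let $X_t,Y_t,E_t$ be the blocks of group $t$, \emph{divided by $\sqrt N$}, and let $y_t^{(j)}$ be the columns of $Y_t$. Besides the data, the procedure uses only the design constants $m,\cl,\cu$ of Assumption B below. Set
\[
\mu=1+\cu/\cl,\qquad \eta=\cl^{-1}\sqrt{8(J+\log p)/N},\qquad \bar k=\lfloor N/(512\log p)\rfloor .
\]
For each nonempty $T\subset\{1,\dots,p\}$, fix a $1/2$-net $\mathcal N_T$ of $\{V\in\mathbb R^{p\times(J+1)}:V=V_T,\ \|V\|_F=1\}$ with at most $5^{(J+1)|T|}$ points. For each $V$ in these nets, fix a matrix $Z_V$, depending only on the design, such that
\begin{equation}\label{dual}
\|Z_V\|_F\le1/\cl,\qquad \|V-X_2^\top Z_V\|_{2,\infty}\le\mu/\sqrt m .
\end{equation}
Such matrices exist by Lemma~\ref{geom}. CoSET has five steps.

\begin{enumerate}
\item For $|T|\le\bar k$, let $W_T=Y_1^\top(I-P_T)Y_1$, where $P_T$ projects onto the span of the columns of $X_1$ indexed by $T$. Among these sets, choose $T_1$ with $W_{T_1}\preceq4W_T$ for every $T$. Put $\hO=2W_{T_1}$.
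\item Find a matrix $\check\Theta$ with the fewest nonzero rows subject to
\begin{equation}\label{tests}
\big|\langle Z_V,(Y_2-X_2\check\Theta)\hO^{-1/2}\rangle\big|\le\eta\sqrt{|T|}\quad\text{for all }T\ne\emptyset,\ V\in\mathcal N_T .
\end{equation}
Let $\hT$ be its set of nonzero rows.
\item For $j=1,\dots,J$, let $\widehat\beta^{(j)}$ be a sparsest vector $b$ with
\[
\|X_2^\top(y_2^{(j)}-X_2b)\|_\infty\le\cu\,(6\hO_{jj}\log p/N)^{1/2}.
\]
Collect these vectors in $\widehat B$.
\item For each $A\subset\{1,\dots,p\}$ with $|A|\le m/4$, let $\widetilde\Theta(A)$ be the least squares coefficient matrix of $Y_3$ on $X_3$, with the rows outside $\hT\cup A$ constrained to zero. Let $\mathcal V_A\subset\mathbb R^p$ be spanned by the columns of $\widetilde\Theta(A)$, the columns of $\widehat B$, and $\{e_l:l\in A\}$.
\item The CoSET estimator $\hbz$ is the vector $b$ in a minimizer of
\[
\|y_4^{(0)}-X_4b\|_2^2+24\,\hO_{00}|A|\log p/N\qquad\text{over }|A|\le m/4,\ b\in\mathcal V_A .
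\]
\end{enumerate}
The output is zero if a step is infeasible or $\hO$ is singular. Step 2 screens the microbes using all the metabolites after whitening. The span of $\widetilde\Theta(A)$ contains every noise-cancelling combination of the kind seen in Section~\ref{example}, and Step 5 chooses among them. We make the following assumptions.

\begin{description}
\item[A] (Sparsity and similarity) $\Theta\in\cP(\alpha)$ for some $\alpha\in\mathbb R^J$.
\item[B] (Sparse Riesz condition) For some $0<\cl\le\cu$ and an integer $m\ge64\mu^2k$,
\begin{equation}\label{src}
\cl\|b\|_2\le\|X_tb\|_2\le\cu\|b\|_2\qquad\text{whenever }\|b\|_0\le m,\quad t=1,\dots,4 .
\end{equation}
\item[C] (Dimensions) $p\ge k\vee3$ and $n\ge2048\,k\log p$.
\end{description}

\begin{remark}
Condition \eqref{src} is due to \citet{zh}. \citet{commit} state it at order $s\vee s_w$, which does not suffice to identify the target. Indeed, suppose that $Xd=0$ for a nonzero $Js$-sparse $d$, and split $d$ into $J$ auxiliary vectors that are $s$-sparse. With $w=0$, the weights $\pm J^{-1/2}(1,\dots,1)$ give the same distribution but different targets. An order of at least $Js$ is therefore needed by every method. Independent Gaussian rows whose covariance has eigenvalues bounded above and below satisfy \eqref{src} with high probability for $m\asymp n/\log p$. The numerical constants have not been optimized.
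\end{remark}

Our main result is the following bound.

\begin{theorem}\label{upper}
Under Assumptions A--C, for every $u\ge1$, with probability at least $1-4/p-3e^{-u}$,
\[
\|\hbz-\bz\|_2^2\lesssim\min(\Gamma\omega,\ \bar\omega)+\frac{\sigma_0^2(J+u)}{n},
\qquad \Gamma=\Big(1+\frac{k}{s\log p}\Big)\Big(1+\frac{k^2}{sm}\Big).
\]
\end{theorem}

Since $J_\alpha\le J$, this bound is never of larger order than \eqref{old} when $\sigma_0$ is bounded. It also changes the price of an additional metabolite: metabolite $j$ adds $\min(1,|\alpha_j|\sigma_j/\sigma_0)$ to $J_\alpha$, and a metabolite with zero weight costs only $\sigma_0^2/n$.

The factor $\Gamma$ is bounded when $J\lesssim\log p$, $s_w\lesssim s\log p$ and $m\gtrsim k^2/s$. For the Gaussian designs above, the last condition reads $n\gtrsim(k^2/s)\log p$. Given the first two conditions, it follows from $n\gtrsim s\log^3p$.

\subsection{Minimax optimality}

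The next result applies to every design with bounded columns. Let $\nu^2=\Var(\ez\mid\varepsilon^{(1)},\dots,\varepsilon^{(J)})$.

\begin{theorem}\label{lower}
Suppose that the columns of $X$ have norm at most $\cu\sqrt n$ and that $p\ge k^2\vee256$. Fix $\alpha$, $\Omega$ and a neighborhood $\mathcal U$ of $\alpha$. For every estimator $\widetilde\beta$, which may depend on all of these, there are $a\in\mathcal U$ and $\Theta\in\cP(a)$ such that, with probability at least $1/3$,
\[
\|\widetilde\beta-\bz\|_2^2\gtrsim\omega(\alpha,\Omega)+\frac{\sigma_0^2(J\wedge s)+\nu^2J}{n}.
\]
The lower bound $\omega(\alpha,\Omega)$ already holds over $\cP(\alpha)$.
\end{theorem}

We call $R$ the minimax rate of a class if two conditions hold. Some estimator has squared error $\lesssim R$ with probability at least $0.9$ throughout the class, and every estimator has squared error $\gtrsim R$ with probability at least $1/3$ somewhere in it.

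\begin{corollary}\label{cor}
Assume B, C and $p\ge k^2\vee256$. Consider the class $\bigcup_{a\in\mathcal U}\cP(a)$ for a sufficiently small neighborhood $\mathcal U$ of $\alpha$.
\begin{enumerate}
\item[(i)] Fix $\Omega$. Suppose that $\Gamma\le K$, and that $s\ge J$ or $\nu\ge\sigma_0/K$. Then the minimax rate is $\omega(\alpha,\Omega)+\sigma_0^2J/n$, with constants that also depend on $K$.
\item[(ii)] Let $\Omega$ range over all positive definite matrices with a given diagonal. Then the minimax rate is $\bar\omega+\sigma_0^2J/n$, with no condition on $\Gamma$.
\end{enumerate}
CoSET attains both rates.
\end{corollary}

If only $\Gamma\le K$ is assumed in (i), the upper and lower bounds still agree up to constants and the additive term $\sigma_0^2J/n$. For unit variances, the two theorems and Proposition~\ref{eval} give minimax rates $Ls\log p/n+J/n+\psi$ with the following factors $L$. The factor in \eqref{old} is $J$ in every row.

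\begin{center}
\begin{tabular}{llll}
\hline
Weights & Errors & Condition & $L$\\
\hline
$\|\alpha\|_2\le1$ & arbitrary correlation & any $\Gamma$ & $\sqrt J$\\
$\|\alpha\|_2\le1$ & $\varrho\le\varrho_0$ & $\Gamma=O(1)$ & $\varrho_0\wedge\sqrt J$\\
near $(1/J,\dots,1/J)$ & independent & $\Gamma=O(1)$ & $1/J$\\
\hline
\end{tabular}
\end{center}

\begin{remark}
In the last row the leading term is $s\log p/(nJ)$, the rate obtained by pooling $J$ cohorts. Here it arises from one cohort, and the auxiliary vectors need not resemble each other. For bounded $J$ and $s_w=0$, the leading term is $vs\log p/n$, and $v/\sigma_0^2$ can be arbitrarily small. Within-cohort transfer can therefore be faster than the Lasso rate $\sigma_0^2s\log p/n$.
\end{remark}

The restriction $J=O(\log p)$ in Corollary~\ref{cor}(i) cannot be removed.

\begin{proposition}\label{largeJ}
In the setting of Theorem~\ref{lower}, let $\Omega=I$, $\alpha_j=1/J$, $s_w=0$ and $s\ge J^2$. Suppose that $p$ and $J/\log p$ exceed an absolute constant. Then, for some $\Theta\in\cP(\alpha)$, any given estimator has squared error $\gtrsim\sqrt{J/\log p}\,(\omega+J/n)$ with probability at least $1/4$.
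\end{proposition}

\subsection{A convex estimator for arbitrary correlation}

CoSET requires combinatorial searches. The factor $\sqrt J$, however, can be obtained by convex optimization without splitting the cohort. Let $\sigma\ge\max_{j\ge0}\sigma_j$ and $\lambda_*=2\sqrt6\,\cu\sigma\lambda$. In this subsection, column $j$ of $\widehat B$ minimizes $(2n)^{-1}\|y^{(j)}-Xb\|_2^2+\lambda_*\|b\|_1$, and $(\widehat a,\widehat w)$ minimizes
\[
\frac1{2n}\|y^{(0)}-X\widehat Ba-Xw'\|_2^2+\lambda_*\|w'\|_1\qquad\text{over }\|a\|_2\le1,\ w'\in\mathbb R^p .
\]
This is CoMMiT with the added constraint $\|a\|_2\le1$.

\begin{proposition}\label{convex}
Assume A with $\|\alpha\|_2\le1$, and let $p\ge k\vee3$. Suppose that $X/\sqrt n$ satisfies \eqref{src} with $m\ge64\mu^2k$, and that $h\le\sigma\lambda m$. Then, with probability at least $1-4/p$,
\[
\|\widehat B\widehat a+\widehat w-\bz\|_2^2\lesssim\sigma^2\,\frac{\sqrt J\,s\log p+J}{n}+\sigma\lambda h\wedge h^2 .
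\]
\end{proposition}

\begin{remark}
If $h>\sigma\lambda m$, the last term already exceeds the target-only Lasso rate $\sigma^2k\lambda^2$. The proof uses the auxiliary data only through the $\ell_1$ errors of the Lasso fits, so it also covers separate cohorts of size $n$. Theorem 2 of \citet{ptl} states a lower bound containing $\sum_js\log p/(n_j\vee n)$ for bounded $\|\alpha\|_2$. When $n_j=n$, the constant in front of that term therefore cannot be uniform in $J$.
\end{remark}

\section{Discussions}

The accuracy of within-cohort transfer depends on how much of the target signal escapes detection when all metabolites are examined together. The hidden signal \eqref{omega} measures this amount. Its worst case over correlations gives the minimax rate for every $J$, and its value at a given covariance gives the rate when $\Gamma$ is bounded.

Several questions remain. We have not found the covariance-specific rate for $J\gg\log p$, and we do not know whether the conditions on $s_w$ and $m$ in $\Gamma$ are necessary. The additive term is not determined when $s\ll J$ and $\nu\ll\sigma_0$. We also do not know whether $\omega$ can be attained in polynomial time under Assumption B. Our results assume Gaussian errors, whereas \citet{commit} specify only their first two moments. Finally, we have studied estimation rates only, and we make no claim about confidence intervals or performance on real data.

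\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

We use the following standard facts.
\begin{enumerate}
\item[(F1)] $P(\chi_d^2>2d+3x)\le e^{-x}$ for $x>0$. This follows from Lemma 1 of \citet{lm}.
\item[(F2)] Consider a $d_1\times d_2$ standard Gaussian matrix with $d_1\ge d_2$. Its smallest singular value is below $\sqrt{d_1}-\sqrt{d_2}-x$ with probability at most $e^{-x^2/2}$. Its largest is above $\sqrt{d_1}+\sqrt{d_2}+x$ with probability at most $e^{-x^2/2}$ \citep[Theorem II.13]{ds}.
\item[(F3)] (Fano's inequality) Given $M\ge2$ equally likely laws $P_l$ and any law $P_0$, every test has average error at least $1-\{\max_l\mathrm{KL}(P_l,P_0)+\log2\}/\log M$.
\item[(F4)] If $0\le\Xi\le1$ and $0<x<1$, then $P(\Xi\ge x)\ge(\mathbb E\Xi-x)/(1-x)$.
\end{enumerate}
The class $\cP(\alpha)$ is closed under permuting rows and under multiplying individual rows by numbers in $[0,1]$. The Cauchy--Schwarz inequality gives
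\begin{equation}\label{cs}
(\gamma^\top\theta)^2\le(\gamma^\top\Omega\gamma)\,r(\theta)^2\qquad\text{for all }\gamma,\theta\in\mathbb R^{J+1}.
\end{equation}

\subsection*{S1. The hidden signal}

Define $Q(\delta)=\sum_l\min(\delta_l^2,\sigma_0^2\lambda^2)$. Then $Q(\delta+\delta')\le2Q(\delta)+2Q(\delta')$, and $Q(w)\le\psi$ under Assumption A.

\begin{lemma}\label{cap}
Suppose that the columns of $\Delta\in\mathbb R^{p\times J}$ satisfy $\|\Delta^{(j)}\|_0\le2s$ and $\|\Delta^{(j)}\|_2\lesssim\sigma_j\sqrt s\lambda$. Then $Q(\Delta\alpha+w)\lesssim\bar\omega$.
\end{lemma}

\begin{proof}
The function $x\mapsto|x|\wedge\sigma_0\lambda$ is subadditive, so
\[
Q(\Delta\alpha)\le\sigma_0\lambda\sum_l\big(|(\Delta\alpha)_l|\wedge\sigma_0\lambda\big)
\le\sigma_0\lambda\sum_j\min\big(|\alpha_j|\|\Delta^{(j)}\|_1,\,2s\sigma_0\lambda\big)\lesssim J_\alpha\sigma_0^2s\lambda^2 .
\]
If $J_\alpha<1$, then $\sum_j|\alpha_j|\sigma_j=\sigma_0J_\alpha$, and $Q(\Delta\alpha)\le(\sum_j|\alpha_j|\|\Delta^{(j)}\|_2)^2\lesssim J_\alpha^2\sigma_0^2s\lambda^2$. Combine these bounds with $Q(w)\le\psi$.
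\end{proof}

\begin{proof}[Proof of Proposition~\ref{eval}]
\emph{Upper bounds in (a) and (b).} Let $\Theta$ be feasible in \eqref{omega}. By \eqref{cs}, $|\theta_{lj}|\le\sigma_j\lambda$ for all $l,j$. Thus $\|\bz\|_2^2=Q(B\alpha+w)$, and Lemma~\ref{cap} with $\Delta=B$ gives $\omega\lesssim\bar\omega$. Applying \eqref{cs} with $\gamma_0=0$ and $\gamma_j=\theta_{lj}/\sigma_j^2$ gives $\sum_{j\ge1}\theta_{lj}^2/\sigma_j^2\le\varrho\lambda^2$. Hence
\[
(B\alpha)_l^2\le\varrho\lambda^2\sum_{j\ge1:\,\theta_{lj}\ne0}\alpha_j^2\sigma_j^2 .
\]
Each $j$ occurs for at most $s$ values of $l$. Summing over $l$ proves the inequality in (b).

\emph{Lower bounds in (a) and (b).} Take disjoint groups $G\subset\{1,\dots,J\}$, and let $\varsigma_j\in\{\pm1\}$ be a sign of $\alpha_j$. Within each group, give the variables $\varsigma_j\varepsilon^{(j)}/\sigma_j$ pairwise correlation $1/2$. Set all other correlations to zero. Put $x_G=\sum_{j\in G}|\alpha_j|\sigma_j/\sigma_0$ and $t=\lambda(2+x_G^2)^{-1/2}$. Consider the row $\theta$ with $\theta_0=t\sigma_0x_G$, with $\theta_j=t\varsigma_j\sigma_j$ for $j\in G$, and with zeros elsewhere. It satisfies $\theta_0=\sum_{j\ge1}\alpha_j\theta_j$ and
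\[
r(\theta)^2=t^2\Big(x_G^2+\frac{2|G|}{1+|G|}\Big)\le\lambda^2 .
\]
Using $s$ copies of this row for each group gives
\begin{equation}\label{groups}
\omega\ge\tfrac13\,\sigma_0^2s\lambda^2\sum_G(1\wedge x_G^2).
\end{equation}
We also have $\omega\ge\psi/2$. This is trivial if $s_w=0$. Otherwise take $B=0$, and give $w$ one entry equal to $h$ if $h\le\sigma_0\lambda$, or $s_w\wedge\lfloor h/(\sigma_0\lambda)\rfloor$ entries equal to $\sigma_0\lambda$ if $h>\sigma_0\lambda$.

For (a), use the single group $\{1,\dots,J\}$ if $J_\alpha<1$. Otherwise, greedily form groups whose contributions to $J_\alpha$ lie in $[1,2)$, until the remainder is below $1$. There are at least $J_\alpha/3$ groups, each with $x_G\ge1$, and \eqref{groups} proves (a). For (b), take $\alpha_j=J^{-1/2}$ and $\lfloor J/b\rfloor$ groups of size $b=\lfloor\varrho_0\wedge\sqrt J\rfloor$. Then $\varrho=(1+b)/2\le\varrho_0$, and \eqref{groups} gives $\omega\ge bs\lambda^2/6$. This matches the two upper bounds, because $J_\alpha\le\sqrt J$ on the unit ball.

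\emph{Part (c).} Write a row as $\theta=\Omega\gamma$. Then $r(\theta)^2=\Var(\gamma^\top\varepsilon)$ and $\theta_0=\Cov(\ez,\gamma^\top\varepsilon)$. The corresponding entries of $w,\beta^{(1)},\dots,\beta^{(J)}$ are $\Cov(\xi_j,\gamma^\top\varepsilon)$ for $j=0,\dots,J$. They vanish outside $S$ exactly when $\gamma^\top\varepsilon$ is uncorrelated with all $\xi_j$, $j\notin S$. By orthogonal projection, the largest $\theta_0^2$ under this constraint and $r(\theta)\le\lambda$ is $\lambda^2\Var(\ez\mid\xi_j,j\notin S)$. Maximizing over supports gives the formula. If $s_w=0$, at most $Js$ sets are nonempty. Each of their conditional variances is at most $v$, with equality for $S=\{1,\dots,J\}$, and this set can be used $s$ times. Empty sets contribute zero. Finally, the class with $s_w=0$ is contained in all the others.
\end{proof}

The next lemma finds a combination of the metabolites whose variance and bias are both controlled by $\omega$.

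\begin{lemma}\label{gamma}
Under Assumption A and $p\ge k$, there is a deterministic $\gamma\in\mathbb R^{J+1}$ with
\[
\gamma^\top\Omega\gamma\le\min\{\sigma_0^2,\ 2\omega/(s\lambda^2)\},\qquad Q(\bz-\Theta\gamma)\le2\omega .
\]
\end{lemma}

\begin{proof}
If $\omega\ge\sigma_0^2s\lambda^2/2$, take $\gamma=e_0$. Suppose now that $\omega<\sigma_0^2s\lambda^2/2$. Put
\[
\bar\alpha=(1,-\alpha^\top)^\top,\quad \tau^2=\bar\alpha^\top\Omega\bar\alpha>0,\quad \kappa=e_0^\top\Omega\bar\alpha/\tau^2,\quad \gamma=e_0-\kappa\bar\alpha .
\]
Then $\bz-\Theta\gamma=\kappa w$ and $\gamma^\top\Omega\gamma=v=\sigma_0^2-\kappa^2\tau^2$. Proposition~\ref{eval}(c) gives $v\le\omega/(s\lambda^2)<\sigma_0^2/2$. This proves the first claim and shows that $\kappa^2\tau^2>\sigma_0^2/2$.

Let $\mathcal Z=\{z\in[0,\tau\lambda]^p:\|z\|_0\le s_w,\ \|z\|_1\le h\}$. If $z\in\mathcal Z$ is $s$-sparse, the matrix with rows $z_l\Omega\bar\alpha/\tau^2$ is feasible in \eqref{omega}. Indeed, its residual is $z$ and its rows have $r=z_l/\tau$. Its target column is $\kappa z$, so
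\begin{equation}\label{zbound}
\omega\ge\kappa^2\|z\|_2^2\qquad\text{for every $s$-sparse }z\in\mathcal Z .
\end{equation}
Let $z^*$ maximize $\|z\|_2$ over $\mathcal Z$. At most one of its entries lies in $(0,\tau\lambda)$, since moving mass from a smaller such entry to a larger one increases the norm. Fewer than $s$ entries equal $\tau\lambda$, since otherwise keeping $s$ of them in \eqref{zbound} would give $\omega>\sigma_0^2s\lambda^2/2$. Hence $z^*$ is $s$-sparse. The vector $(|w_l|\wedge\tau\lambda)_l$ belongs to $\mathcal Z$, so
\[
Q(\kappa w)\le2\kappa^2\sum_l\min(w_l^2,\tau^2\lambda^2)\le2\kappa^2\|z^*\|_2^2\le2\omega.\qedhere
\]
\end{proof}

\subsection*{S2. Covariance estimation and screening}

\begin{lemma}\label{geom}
Let a matrix $M$ satisfy \eqref{src}. For every matrix $U$ with $p$ rows and every set $S$ with $|S|<m$,
\begin{equation}\label{block}
\|U\|_F\le\frac{\|MU\|_F}{\cl}+\frac{\mu\|U_{S^c}\|_{2,1}}{\sqrt{m-|S|}} .
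\end{equation}
Consequently, \eqref{dual} has a solution for every $V$ with $\|V\|_F=1$.
\end{lemma}

\begin{proof}
Sort the rows outside $S$ by decreasing norm, and divide them into consecutive blocks $I_0,I_1,\dots$ of size $m-|S|$, the last possibly smaller. Each row norm in $I_i$ is at most the average over $I_{i-1}$. Thus $t:=\sum_{i\ge1}\|U_{I_i}\|_F\le\|U_{S^c}\|_{2,1}/\sqrt{m-|S|}$. Applying \eqref{src} to each column gives $\cl\|U_{S\cup I_0}\|_F\le\|MU\|_F+\cu t$. Since $\|U\|_F\le\|U_{S\cup I_0}\|_F+t$, we obtain \eqref{block}.

For $M=X_2$ and $S=\emptyset$, the right side of \eqref{block} is the support function of the compact convex set
\[
\{X_2^\top Z+R:\ \|Z\|_F\le1/\cl,\ \|R\|_{2,\infty}\le\mu/\sqrt m\}.
\]
It dominates $\langle V,U\rangle$ for all $U$, so $V$ belongs to this set by the separation theorem.
\end{proof}

Assumptions A--C are in force for the rest of S2 and in S3.

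\begin{lemma}\label{cov}
With probability at least $1-1/p$, Step 1 is feasible and $\Omega\preceq\hO\preceq16\Omega$.
\end{lemma}

\begin{proof}
Assumption C gives $k\le\bar k$ and $J+1\le2\bar k\le N/256$. There are at most $p^{2\bar k}\le e^{N/256}$ sets $T$ of size $2\bar k\wedge p$. Apply (F2) with $x=\sqrt N/8$ to $\sqrt NE_1\Omega^{-1/2}$, and to its coordinates in the range of each $I-P_T$. We have $\sqrt{255/256}-3/16>2^{-1/2}$ and $1+3/16<2^{1/2}$. Therefore, except with probability $2e^{-N/256}\le1/p$,
\[
\Omega/2\preceq E_1^\top(I-P_T)E_1\preceq E_1^\top E_1\preceq2\Omega
\]
for all these sets, and hence for all their subsets. Let $S$ be the row support of $\Theta$. For $|T|\le\bar k$,
\[
W_T\succeq Y_1^\top(I-P_{T\cup S})Y_1=E_1^\top(I-P_{T\cup S})E_1\succeq\Omega/2,
\]
while $W_S\preceq2\Omega$. So $S$ is a valid choice of $T_1$, and every valid choice satisfies $\Omega/2\preceq W_{T_1}\preceq4W_S\preceq8\Omega$.
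\end{proof}

\begin{lemma}\label{screen}
Condition on group 1, and assume the conclusion of Lemma~\ref{cov}. With probability at least $1-3/p$, Steps 2 and 3 are feasible and the following statements hold.
\begin{enumerate}
\item[(a)] We have $|\hT|\le k$. There is a set $H$ such that
\[
r(\theta_l)\le32\eta\quad\text{for }l\notin\hT\cup H,\qquad\sum_{l\in H}r(\theta_l)^2\lesssim\frac{k^2\eta^2}{m}.
\]
\item[(b)] For every $j\ge1$, $\|\widehat\beta^{(j)}\|_0\le s$ and $\|\widehat\beta^{(j)}-\beta^{(j)}\|_2\lesssim\sigma_j\sqrt s\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $\Omega\preceq\hO$, each $\langle Z_V,E_2\hO^{-1/2}\rangle$ is a centered Gaussian variable with variance at most $1/(\cl^2N)$. As $5^{J+1}\le e^{4J}$, the true $\Theta$ violates \eqref{tests} with probability at most
\[
\sum_{t\ge1}2p^t5^{(J+1)t}e^{-4t(J+\log p)}\le2\sum_{t\ge1}p^{-3t}\le1/p .
\]
Suppose that $\Theta$ satisfies \eqref{tests}. Then $|\hT|\le k$, and $D=(\Theta-\check\Theta)\hO^{-1/2}$ has at most $2k$ nonzero rows. For $V\in\mathcal N_T$, \eqref{dual} and \eqref{tests} give
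\[
\langle V,D\rangle=\langle Z_V,X_2D\rangle+\langle V-X_2^\top Z_V,D\rangle\le2\eta\sqrt{|T|}+\mu\|D\|_{2,1}/\sqrt m .
\]
The net property gives $\|D_T\|_F\le2\max_{V\in\mathcal N_T}\langle V,D\rangle$. Hence, for every $T$,
\begin{equation}\label{allT}
\|D_T\|_F\le4\eta\sqrt{|T|}+2\mu\|D\|_{2,1}/\sqrt m .
\end{equation}
First take $T$ to be the row support of $D$. Then
\[
\|D\|_{2,1}\le\sqrt{2k}\,\|D\|_F\le8k\eta+2\mu\sqrt{2k/m}\,\|D\|_{2,1}.
\]
The last coefficient is below $1/2$ by Assumption B, so $\|D\|_{2,1}\le16k\eta$.

Next take $T=H:=\{l\notin\hT:\|\hO^{-1/2}\theta_l\|_2>8\eta\}$. Outside $\hT$, row $l$ of $D$ is $\hO^{-1/2}\theta_l$. Therefore $4\eta\sqrt{|H|}\le\|D_H\|_F/2$, and \eqref{allT} gives $\|D_H\|_F\le64\mu k\eta/\sqrt m$. Both claims now follow from $r(\theta)\le4\|\hO^{-1/2}\theta\|_2$, which holds because $\hO\preceq16\Omega$.

(b) By a Gaussian tail bound, all the true $\beta^{(j)}$ are feasible in Step 3, except with probability $2Jp\cdot p^{-3}\le2/p$. In that case $\widehat\beta^{(j)}$ is $s$-sparse, and $d=\widehat\beta^{(j)}-\beta^{(j)}$ satisfies
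\[
\cl^2\|d\|_2^2\le\|X_2^\top X_2d\|_\infty\|d\|_1\lesssim\sigma_j\lambda\sqrt s\,\|d\|_2.\qedhere
\]
\end{proof}

\subsection*{S3. Proof of Theorem~\ref{upper}}

We work on the events of Lemmas~\ref{cov} and~\ref{screen}, which depend only on groups 1 and 2.

\emph{Model selection.} Let $A_*$, with $|A_*|\le m/4$, and $b_*\in\mathcal V_{A_*}$ be determined by groups 1--3. We claim that, with conditional probability at least $1-2e^{-u}$,
\begin{equation}\label{select}
\|\hbz-\bz\|_2^2\lesssim\|b_*-\bz\|_2^2+\sigma_0^2\lambda^2|A_*|+\sigma_0^2(J+u)/n .
\end{equation}
Let $g_A$ be the norm of the projection of $E_4e_0$ onto $X_4(\mathcal V_A+\mathbb Rb_*)$. This space has dimension at most $2J+2+|A|$. Apply (F1) with $x=2|A|\log p+u$, and note that $\sum_Ap^{-2|A|}\le(1+p^{-2})^p\le2$. With the stated probability,
\[
g_A^2\le\sigma_0^2(4J+4+3u+8|A|\log p)/N\qquad\text{for all }A .
\]
Let $\widehat A$ be the selected set, $q=\|X_4(\hbz-\bz)\|_2$ and $q_*=\|X_4(b_*-\bz)\|_2$. Optimality in Step 5 gives
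\[
q^2\le q_*^2+2g_{\widehat A}(q+q_*)+24\,\hO_{00}(|A_*|-|\widehat A|)\log p/N .
\]
Now use $2g(q+q_*)\le q^2/2+q_*^2+3g^2$ and $\sigma_0^2\le\hO_{00}\le16\sigma_0^2$. The terms in $|\widehat A|$ have a nonpositive sum, so $q^2\lesssim q_*^2+\sigma_0^2\lambda^2|A_*|+\sigma_0^2(J+u)/n$. Both error vectors have at most $3k+m/4\le m$ nonzero entries. Thus \eqref{src} yields \eqref{select}.

For a vector $\delta$, put $A(\delta)=\{l:|\delta_l|>\sigma_0\lambda\}$, so that
\begin{equation}\label{Qid}
\|\delta_{A(\delta)^c}\|_2^2+\sigma_0^2\lambda^2|A(\delta)|=Q(\delta).
\end{equation}
We give two choices of $(A_*,b_*)$. Only the one corresponding to the smaller of the deterministic numbers $\bar\omega$ and $\Gamma\omega$ is needed.

\emph{The bound $\bar\omega$.} Take $\delta=(B-\widehat B)\alpha+w$, $A_*=A(\delta)$ and $b_*=\widehat B\alpha+\delta_{A_*}$. Then $|A_*|\le2k\le m/4$ and $\bz-b_*=\delta_{A_*^c}$. The bound follows from \eqref{select}, \eqref{Qid}, Lemma~\ref{screen}(b) and Lemma~\ref{cap}.

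\emph{The bound $\Gamma\omega$.} Take $\gamma$ from Lemma~\ref{gamma}, and put
\[
f=\Theta\gamma,\quad\delta=\bz-f,\quad A_*=A(\delta),\quad F=\hT\cup A_*,\quad\widetilde f=\widetilde\Theta(A_*)\gamma,\quad b_*=\widetilde f+\delta_{A_*}.
\]
The vectors $f$ and $\delta$ are $k$-sparse, so $|A_*|\le k$ and $|F|\le2k$. Let $\Pi$ project onto the span of the columns of $X_3$ indexed by $F$. By the definition of least squares,
\[
X_3(\widetilde f-f_F)=\Pi(X_3f_{F^c}+E_3\gamma).
\]
The set $F$ is independent of $E_3$. By \eqref{src} and (F1), with probability at least $1-e^{-u}$,
\begin{equation}\label{refit}
\|\widetilde f-f\|_2^2\lesssim\|f_{F^c}\|_2^2+\gamma^\top\Omega\gamma\,(k+u)/n .
\end{equation}
Use \eqref{cs} on $H$, and $f_l=\bz_l-\delta_l$ on the rest of $F^c$. This gives
\begin{equation}\label{omit}
\|f_{F^c}\|_2^2\le\gamma^\top\Omega\gamma\sum_{l\in H}r(\theta_l)^2+2\sum_{l\notin\hT\cup H}(\bz_l)^2+2Q(\delta).
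\end{equation}
To bound the middle sum, set the rows of $\Theta$ in $\hT\cup H$ to zero and multiply the others by $\min\{1,\lambda/(32\eta)\}$. By Lemma~\ref{screen}(a), the resulting matrix is feasible in \eqref{omega}. Since $\eta^2\asymp(1+J/\log p)\lambda^2$, the middle sum is $\lesssim(1+J/\log p)\,\omega$.

Finally, $b_*-\bz=(\widetilde f-f)-\delta_{A_*^c}$. Combining \eqref{select}--\eqref{omit} with Lemma~\ref{screen}(a), we obtain
\[
\|\hbz-\bz\|_2^2\lesssim\Big(1+\frac J{\log p}\Big)\omega+Q(\delta)+\gamma^\top\Omega\gamma\Big(\frac{k+u}n+\frac{k^2\eta^2}m\Big)+\frac{\sigma_0^2(J+u)}n .
\]
By Lemma~\ref{gamma}, the right side is at most a constant times
\[
\Big\{\Big(1+\frac J{\log p}\Big)\Big(1+\frac{k^2}{sm}\Big)+\frac{k}{s\log p}\Big\}\omega+\frac{\sigma_0^2(J+u)}n .
\]
The expression in braces is at most $2\Gamma$, because $J\le k/s$. The total failure probability is at most $4/p+3e^{-u}$.\qed

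\subsection*{S4. Proofs of the optimality results}

Adding $\theta$ to one row of $\Theta$ changes the law of $Y$ by a Kullback--Leibler divergence of at most $\cu^2n\,r(\theta)^2/2$.

\begin{proof}[Proof of Theorem~\ref{lower}]
It suffices to prove the lower bound separately for each of the three terms. In each case we bound a probability averaged over a prior, so the same bound holds at some point of its support.

\emph{The term $\omega$.} Assume that $\omega>0$, and let $\theta_1,\dots,\theta_R$ be the nonzero rows of a maximizer in \eqref{omega}, where $R\le k$. Choose disjoint blocks $I_1,\dots,I_R$ of $M=\lfloor p/k\rfloor$ indices each. The assumption on $p$ gives $M\ge16$ and $\log M\ge(\log p)/4$. Let $t=\min\{1,1/(4\cu)\}$. Place the row $t\theta_i$ at a uniformly chosen position $l_i\in I_i$, independently over $i$, and set the other rows to zero. The resulting matrix lies in $\cP(\alpha)$.

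Let $\widehat l_i$ maximize $|\widetilde\beta_l|$ over $I_i$. Condition on the other positions, and apply (F3) with $P_0$ equal to the law with row $i$ omitted. The divergences are at most $(\log p)/32\le(\log M)/8$, so $P(\widehat l_i\ne l_i)\ge1/2$. If $\widehat l_i\ne l_i$ and $x=|\widetilde\beta_{l_i}|$, the squared error on $I_i$ is at least
\begin{equation}\label{miss}
x^2+(t|\theta_{i0}|-x)^2\ge t^2\theta_{i0}^2/2 .
\end{equation}
The variable $\Xi=\omega^{-1}\sum_i\theta_{i0}^2\mathbf 1(\widehat l_i\ne l_i)$ lies in $[0,1]$ and has mean at least $1/2$. By (F4), the loss is at least $t^2\omega/8$ with probability at least $1/3$.

\emph{The other two terms.} Take $(d,g)=(J\wedge s,\ \Omega e_0/\sigma_0^2)$ or $(d,g)=(J,e_0)$. In both cases $g_0=1$, and $r(g)^{-2}$ equals $\sigma_0^2$ or $\nu^2$, respectively. Let column $j$ of $B_0$ be $\Lambda e_j$ for $j\le d$ and zero for $j>d$. Put $\zeta=1/(4\cu\sqrt n\,r(g))$. For $z$ uniform on $\{\pm\zeta\}^d\times\{0\}^{p-d}$, define
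\[
(\bz_z,B_z)=(B_0\alpha,B_0)+zg^\top .
\]
In both cases the columns of $B_z$ are $s$-sparse and supported on the first $d$ coordinates. The leading $d\times d$ block of $B_z$ is $\Lambda I+O(1)$ as $\Lambda\to\infty$. The vector $\bz_z-B_z\alpha$ is a multiple of $z$ that does not depend on $\Lambda$. Hence $\bz_z=B_za_z$ for some $a_z=\alpha+O(1/\Lambda)$. For large $\Lambda$, all these matrices belong to $\bigcup_{a\in\mathcal U}\cP(a)$.

Changing one sign of $z$ gives a divergence of at most $1/8$, and therefore a total variation distance of at most $1/4$ by Pinsker's inequality. So each of the first $d$ coordinates of $\widetilde\beta-B_0\alpha$ has the wrong sign with probability at least $3/8$. Each wrong sign costs at least $\zeta^2$. By (F4), the loss is at least $d\zeta^2/16$ with probability at least $1/3$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For fixed $\Omega$, the feasible matrices in \eqref{omega} lie in a fixed compact set, and the constraints are closed in $(\alpha,\Theta)$. Thus $\omega$ is upper semicontinuous in $\alpha$. Also, $\bar\omega$ is continuous in $\alpha$ and depends on $\Omega$ only through its diagonal. On a small enough $\mathcal U$, each therefore exceeds its value at $\alpha$ by at most $\sigma_0^2/n$. Theorem~\ref{upper} with $u=4$ gives both upper bounds. Assumption B implies the column condition of Theorem~\ref{lower}, which gives the lower bound in (i). For (ii), apply that theorem to the covariance in Proposition~\ref{eval}(a), for which $\nu=\sigma_0$.
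\end{proof}

\begin{proof}[Proof of Proposition~\ref{largeJ}]
Put $\pi=\sqrt{\log p/J}/8$, $\zeta=1/(\cu\sqrt n)$ and $R=\lfloor s/(2\pi)\rfloor$. For a large enough absolute constant we have $\pi\le1/2$ and $J\pi\ge16$, so $s/(4\pi)\le R\le k$. Place $R$ independent rows at uniform positions in the blocks used above. The auxiliary entries of each row are independent, equal to $\zeta$ with probability $\pi$ and zero otherwise. The target entry is their average.

Condition on all rows but one and on the position of that row. Relative to the law with the row omitted, each auxiliary column has chi-square divergence at most $\pi^2(e-1)$, and these columns are independent. Given them, the target column has Kullback--Leibler divergence at most $1/2$ by convexity, since the target entry lies in $[0,\zeta]$. By the chain rule, the total divergence is at most
\[
J\pi^2(e-1)+1/2\le(\log p)/32+1/2 .
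\]
For large $p$, (F3) shows that the position is missed with probability at least $3/4$. By Chebyshev's inequality, the target entry is below $\zeta\pi/2$ with probability at most $4/(J\pi)\le1/4$. As in \eqref{miss}, each block therefore contributes at least $\zeta^2\pi^2/8$ with probability at least $1/2$. By (F4), the loss is at least $R\zeta^2\pi^2/32\gtrsim s\pi/n$ with probability at least $1/3$.

The sparsity of each auxiliary column is binomial with mean at most $s/2$. By Chebyshev's inequality and a union bound, the matrix lies outside $\cP(\alpha)$ with probability at most $2J/s\le2/J\le1/12$. So the bound on the loss holds with probability at least $1/4$ at some point of $\cP(\alpha)$. Finally, $s\pi/n\asymp\sqrt{J/\log p}\cdot s\lambda^2/J$, and $\omega+J/n\le3s\lambda^2/J$ by Proposition~\ref{eval}(b).
\end{proof}

\subsection*{S5. Proof of Proposition~\ref{convex}}

Divide $X$, $Y$ and $E$ by $\sqrt n$. Let $\epsilon=Ee_0$, and let $\Pi$ project onto the column space of $XB$, which is deterministic. By Gaussian tail bounds and (F1), with probability at least $1-4/p$,
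\[
\max_{j\ge1}\|X^\top Ee_j\|_\infty\le\frac{\lambda_*}2,\qquad\|X^\top(I-\Pi)\epsilon\|_\infty\le\frac{\lambda_*}2,\qquad\|\Pi\epsilon\|_2^2\le\frac{\sigma^2(2J+3\log p)}n .
\]
Let $\Delta=\widehat B-B$, let $b$ be its $j$th column, and let $S$ be the support of $\beta^{(j)}$. Optimality of the Lasso gives $\|Xb\|_2^2\le\lambda_*(3\|b_S\|_1-\|b_{S^c}\|_1)$. Hence $\|b\|_1\le4\sqrt s\|b\|_2$ and $\|Xb\|_2^2\le3\lambda_*\sqrt s\|b\|_2$. Since $4\mu\sqrt{s/m}\le1/2$, inequality \eqref{block} with the empty set gives $\|b\|_2\le2\|Xb\|_2/\cl$. It follows that $\|b\|_1\lesssim s\lambda_*$, and so
\[
h':=h+\max_{\|a\|_2\le1}\|\Delta a\|_1\lesssim h+\sqrt J\,s\lambda_* .
\]

Write the final error as $d=B(\widehat a-\alpha)+z$, where $z=\Delta\widehat a+\widehat w-w$ and $\|z\|_1\le\|\widehat w\|_1+h'$. The pair $(\alpha,w-\Delta\alpha)$ is feasible and represents $\bz$ exactly. Comparing with it, and using $(I-\Pi)Xd=(I-\Pi)Xz$, we get
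\begin{align*}
\tfrac12\|Xd\|_2^2+\lambda_*\|\widehat w\|_1&\le\langle\epsilon,Xd\rangle+\lambda_*h'\\
&\le\|\Pi\epsilon\|_2\|Xd\|_2+\tfrac12\lambda_*(\|\widehat w\|_1+h')+\lambda_*h' .
\end{align*}
With $R=\|\Pi\epsilon\|_2^2+\lambda_*h'$, this gives $\|Xd\|_2^2\lesssim R$ and $\|z\|_1\lesssim R/\lambda_*$. Outside the row support of $B$, which has size at most $m/2$, we have $d=z$. Applying \eqref{block} with this support yields $\|d\|_2^2\lesssim R+R^2/(\lambda_*^2m)$. Since $h\le\sigma\lambda m$ and $Js\le m$, we have $R\lesssim\lambda_*^2m$. Therefore
\[
\|d\|_2^2\lesssim R\lesssim\sigma^2(\sqrt J\,s\log p+J)/n+\sigma\lambda h .
\]
The inequality $\sigma\lambda h\le\sigma^2\lambda^2+(\sigma\lambda h\wedge h^2)$ completes the proof.\qed

\end{document}
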